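# A Short Correctness Proof for Keep Alive Strategy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Keep Alive Strategy Improvement algorithm (KASI) of Brim and Chaloupka is correct. Given a finite game graph with integer weights and a bound on the energy that can be stored, KASI finds for each vertex the least initial energy with which player Max can survive forever. The original argument first shows that the inner loop of KASI solves a one-player game exactly. It then assembles an optimal strategy for player Min, which in general needs memory. Our proof needs neither step. It treats the two loops as one sequence of longest-path computations and rests on a single inequality. It covers every initial strategy and every choice of switches that KASI allows, and it uses no determinacy or fixed-point theorem.

## 1 Introduction

In a *Mean-Payoff Game* (MPG) [9], two players, Max and Min, push a token forever along the edges of a finite weighted directed graph. The owner of the current vertex selects the next edge. Classically, the players compete over the long-run average of the weights.

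Here the weights are read as changes in the charge of a battery of capacity $b$. Any surplus over $b$ is lost, and Max has to keep the charge non-negative. The *lower-weak-upper-bound problem* of Bouyer et al. [3] asks for the least initial charge that allows him to do so. Without the capacity it becomes the *lower-bound problem*, studied earlier by Chakrabarti et al. [8].

Both problems can be solved by value iteration [3, 6, 8]. Brim and Chaloupka [4] proposed the strategy improvement algorithm KASI, which performed better overall in their experiments. Their main theorem [4, Theorem 2] states that KASI solves the lower-weak-upper-bound problem. The formal proofs are deferred to a 48-page report [5], and our comparison is with the argument as laid out in [4]. That argument has three layers.

1. An evaluation theorem shows that, under two conditions on its input, the inner loop solves an auxiliary one-player game. This involves identifying the vertices of that game at which Max needs no energy.
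2. The outer loop is shown to preserve the two conditions and to terminate.
3. Optimal strategies are built for both players. Min's strategy uses memory to move between the positional strategies that occurred during the run.

Short arguments are known for related algorithms. Björklund and Vorobyov [2] let one player retreat to a sink and evaluate strategies by distances to it. Luttenberger [11] analyses a version of their method for parity games with a telescoping inequality. Baldan et al. [1] treat strategy iteration in lattices and apply it to energy games with finite values. Cadilhac, Casares and Ohlmann [7] analyse algorithms for the lower-bound problem through *sound* potentials, that is, lower estimates of the solution. In these games both players have optimal positional strategies. With a capacity Min may have none, so these results do not give the theorem as they stand. We know of no earlier proof of it other than that of Brim and Chaloupka.

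In this paper we remove the first layer and Min's half of the third. We never determine what the inner loop computes. Instead, we show that each single longest-path computation keeps the estimate sound. To do so, we play a winning strategy of Max in the *original* game against the current positional strategy of Min. The resulting play avoids all discarded vertices, and it therefore begins with one of the paths over which the computation maximizes. The second layer reduces to one lemma about edges, shared by both loops, and its two consequences.

Several ingredients are not ours. Brim and Chaloupka already observe that both loops introduce only edges of negative reduced weight. Our Lemma 3 is a form of their negative-cycle condition, and our strategy for Max is essentially theirs. The telescoping argument is standard [2, 11], and soundness is the usual invariant of value iteration [6, 7]. Treating the removal of a target vertex as just another switch is in the spirit of [2] and of Gawlitza and Seidl [10]. Our contribution is to show that these ingredients suffice without the auxiliary games and without an optimal strategy for Min. No cited result is used in the proof.

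## 2 Preliminaries

An MPG is a triple $\Gamma=(G,V_{\rm Max},V_{\rm Min})$. Here $G=(V,E,w)$ is a finite directed graph with weights $w:E\to\mathbb Z$ in which every vertex has an outgoing edge, and $V_{\rm Max},V_{\rm Min}$ partition $V$. Paths may repeat vertices. The weight $w(p)$ of a finite path is the sum of its edge weights, so a single vertex has weight $0$. A *play* is an infinite path, and a *segment* is a finite contiguous part of it.

A *strategy* of a player selects a next vertex for each finite path that ends in a vertex of that player. A play *agrees* with the strategy if it always follows these selections. A strategy is *positional* if its selection depends only on the last vertex. For a positional strategy $\pi$ of Min, the graph $G_\pi$, with edge set $E_\pi$, keeps all edges leaving $V_{\rm Max}$ and the edges $(v,\pi(v))$ for $v\in V_{\rm Min}$.

Fix $\Gamma$ and a bound $b\in\mathbb N_0$. A play is *safe* if all its segments have weight at least $-b$. A strategy $\sigma$ of Max *wins from $v$ with energy $x$* if every play from $v$ that agrees with $\sigma$ is safe and has only prefixes of weight at least $-x$. The lower-weak-upper-bound problem is to find, for each $v\in V$,

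$$\mathsf{lwub}(v)=\min\{x\in\mathbb N_0\mid \text{some strategy of Max wins from $v$ with energy $x$}\},$$

where $\min\emptyset=\infty$. This is the quantity $\mathsf{lwub}^\Gamma_b(v)$ of [4], because the plays that agree with $\sigma$ are exactly its outcomes against the strategies of Min.

We need one observation, which says that winning is hereditary.

> **(H)** If $\sigma$ wins from $v$ with some energy, then every vertex $u$ on a play from $v$ that agrees with $\sigma$ has $\mathsf{lwub}(u)<\infty$.

Indeed, from $u$ Max can continue as $\sigma$ would after the prefix leading to $u$. Each resulting play is a tail of a safe play and hence is safe. In particular its prefixes have weight at least $-b$, so energy $b$ suffices.

Vectors are compared coordinatewise, and $-\infty+x=-\infty$ for every integer $x$.

## 3 The Algorithm

KASI keeps a positional strategy $\pi$ of Min, a vector $d\in(\mathbb Z\cup\{-\infty\})^V$ whose negation estimates $\mathsf{lwub}$, and a set $B$ of vertices at which Max so far appears to need no energy. It repeatedly replaces $d$ by the weights of longest paths to $B$. Between two such computations it shrinks $B$ or changes $\pi$.

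We first specify the longest-path computation. Given $\pi$, $d$ and a set $B$ on which $d$ vanishes, put $D=\{v\mid d(v)>-\infty\}$. Let $H$ be the graph on $D$ with the edges

$$\{(v,u)\in E_\pi\mid v\in D\setminus B,\ u\in D\}.$$

The *reduced weight* of an edge $(v,u)$ of $H$ is $w(v,u)+d(u)-d(v)$. The edge is *strict* if this number is negative. A *route* is a finite path in $H$ that ends in $B$ and all of whose suffixes have weight at least $-b$.

Provided that no reduced weight is positive, $\mathrm{Dijkstra}(G_\pi,b,B,d)$ returns for each $v\in V$ the largest weight of a route from $v$, or $-\infty$ if there is no such route. In particular, the output is $0$ on $B$, it is $-\infty$ outside $D$, and its finite entries are at least $-b$. This is the subroutine described in [4]. Its textbook verification is included in Section 4.1.

For a set $X$ on which $d$ vanishes, write

$$\mathrm{Keep}(\pi,d,X)=\{v\in X\mid w(v,u)+d(u)\ge 0\text{ for some }(v,u)\in E_\pi\}.$$

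Figure 1 shows KASI. Lines 3–7 are the procedure EvaluateStrategy of [4], written in place.

```
proc LowerWeakUpperBound(Γ, b)
 1  π := any positional strategy of Min;  d := 0
 2  repeat
 3      B := Keep(π, d, {v | d(v) = 0})
 4      repeat
 5          d := Dijkstra(G_π, b, B, d)
 6          B := Keep(π, d, B)
 7      until line 6 left B unchanged
 8      for each v ∈ V_Min having an edge (v,u) with d(v) > w(v,u) + d(u):
            switch π(v) to any such u
 9  until line 8 made no switch
10  return −d
```

*Figure 1: KASI. The test on line 8 can succeed only if $d(v)>-\infty$.*

*Round* $t=1,2,\dots$ is the $t$-th execution of line 5, counted over the whole run. We denote its arguments by $\pi_t,B_t,d_{t-1}$, its graph by $H_t$, and its output by $d_t$. Let $D_t=\{v\mid d_t(v)>-\infty\}$. Thus $H_t$ has vertex set $D_{t-1}$, and its reduced weights refer to $d_{t-1}$. Initially $d_0=\mathbf 0$. We also put $B_0=V$ and let $H_0$ be the graph on $V$ without edges.

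**Example 1.** The following game is a smaller variant of the example in [4]. Min owns $m$, Max owns $a$ and $z$, and $b=1$. There are four edges, with weights

$$w(m,a)=1,\qquad w(a,m)=-1,\qquad w(m,z)=-1,\qquad w(z,z)=0.$$

Starting from $\pi(m)=a$, KASI performs three rounds.

| $t$ | $\pi_t(m)$ | $B_t$ | $d_t(m)$ | $d_t(a)$ | $d_t(z)$ |
|---|---|---|---|---|---|
| 1 | $a$ | $\{m,z\}$ | $0$ | $-1$ | $0$ |
| 2 | $z$ | $\{z\}$ | $-1$ | $-\infty$ | $0$ |
| 3 | $a$ | $\{z\}$ | $-\infty$ | $-\infty$ | $0$ |

From $m$, Max survives against either positional strategy of Min. She needs memory to force the losing path $m,a,m,z$. Positional strategies are nevertheless enough to *prove* that he loses: $\pi_2$ shows that he loses from $a$, and then $\pi_3$ and (H) show that he loses from $m$. The proof of Theorem 1 follows this pattern.

The first lemma describes how one round differs from the preceding one.

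**Lemma 1.** *In every round $t$, the vector $d_{t-1}$ vanishes on $B_t$ and no edge of $H_t$ has positive reduced weight, so the specification of* Dijkstra *applies. Moreover, every edge of $H_t$ that is not an edge of $H_{t-1}$ is strict.*

*Proof.* We use induction on $t$ and write $d=d_{t-1}$. This vector vanishes on $B_{t-1}$. Hence, whether $B_t$ comes from line 3 or from line 6, we have $B_t=\mathrm{Keep}(\pi_t,d,X)$ for a set $X$ with $B_{t-1}\subseteq X\subseteq\{v\mid d(v)=0\}$. In particular $d$ vanishes on $B_t$. Now let $(v,u)$ be an edge of $H_t$.

- If $v\in B_{t-1}$, which is always the case for $t=1$, then Keep rejected $v$. So $w(v,u)+d(u)<0=d(v)$, and the edge is strict.
- If $t>1$ and $(v,u)\notin E_{\pi_{t-1}}$, then line 8 has just switched to this edge, so it is strict.
- Otherwise $(v,u)$ is an edge of $H_{t-1}$, because $D_{t-1}\subseteq D_{t-2}$. Prepend it to a longest route from $u$ in round $t-1$. The resulting path has weight $w(v,u)+d(u)$. If it is a route of that round, its weight is at most $d(v)$. If it is not, its weight is less than $-b$, and $-b\le d(v)$. Either way the reduced weight is not positive. ∎

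Let $p$ be a path in $H_t$ from $v$ to $u$ that traverses strict edges $k$ times. Reduced weights are integers, so summing them along $p$ gives

$$w(p)\ \le\ d_{t-1}(v)-d_{t-1}(u)-k. \tag{$*$}$$

The next two lemmas apply $(*)$ to routes and to safe plays, respectively.

**Lemma 2.** *In every round $d_t\le d_{t-1}$, and $d_t\ne d_{t-1}$ if $t>1$. All entries of $d_t$ lie in $\{0,-1,\dots,-b,-\infty\}$, and KASI stops after at most $1+|V|(b+1)$ rounds.*

*Proof.* A route of round $t$ ends at a vertex where $d_{t-1}$ is zero, so $(*)$ gives $d_t\le d_{t-1}$.

A round $t>1$ takes place only if some $v\in D_{t-1}$ has just been removed on line 6 or switched on line 8. In both cases $w(v,u)+d_{t-1}(u)<d_{t-1}(v)$ for all $(v,u)\in E_{\pi_t}$. Hence $v\notin B_t$, and every route from $v$ starts with a strict edge. By $(*)$, $d_t(v)<d_{t-1}(v)$.

The entries start at $0$, and finite entries are at least $-b$. Each entry can therefore decrease at most $b+1$ times. ∎

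**Lemma 3.** *Every safe play in $G_{\pi_t}$ that stays in $D_{t-1}$ has a prefix that is a route of round $t$.*

*Proof.* If the play visits $B_t$, then its prefix up to the first visit is a route. Otherwise it is a safe play in $H_t$. In that case let $s$ be least such that $H_s$ contains a safe play $p$. We have $s\ge1$, since $H_0$ has no edges.

If a prefix $q$ of $p$ traverses strict edges of $H_s$ exactly $k$ times, then safety, $(*)$ and Lemma 2 give $-b\le w(q)\le b-k$. So $p$ traverses strict edges at most $2b$ times. By Lemma 1, some tail of $p$ lies in $H_{s-1}$. This tail is safe, contrary to the choice of $s$. ∎

We can now prove the main theorem of [4]. No round overestimates the energy that Max needs, and the two stopping tests tell him how to survive with the final estimate.

**Theorem 1.** *For every MPG $\Gamma$, every $b\in\mathbb N_0$, and all choices on lines 1 and 8, the procedure* LowerWeakUpperBound$(\Gamma,b)$ *terminates and returns $\mathsf{lwub}$.*

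*Proof.* By Lemma 2 there is a last round $T$.

*The returned energy is necessary.* We show by induction that $-d_t\le\mathsf{lwub}$. This is clear for $t=0$. Let $t\ge1$, and let $v$ be a vertex with $x=\mathsf{lwub}(v)<\infty$. Take a strategy that wins from $v$ with energy $x$, and play it from $v$ against $\pi_t$. The play is safe. By (H), all its vertices have finite $\mathsf{lwub}$, so by the induction hypothesis it stays in $D_{t-1}$. By Lemma 3, it has a prefix $q$ that is a route of round $t$. Therefore $d_t(v)\ge w(q)\ge -x$.

*The returned energy is sufficient.* Write $d=d_T$. Call an edge $(v,u)\in E$ with $v\in D_T$ *good* if $d(v)\le w(v,u)+d(u)$. A good edge ends in $D_T$.

All edges leaving a vertex of Min in $D_T$ are good, since line 8 made no switch. Each vertex $v$ of Max in $D_T$ has a good edge. For $v\in B_T$, this holds because line 6 kept $v$. For $v\notin B_T$, the first edge of a longest route from $v$ is good, because the rest of that route is again a route.

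Let Max always take a good edge in $D_T$. A play from $v\in D_T$ then uses only good edges. By summation and Lemma 2, each of its segments, say from $y$ to $z$, has weight at least

$$d(y)-d(z)\ \ge\ d(y)\ \ge\ -b.$$

So the play is safe, and its prefixes have weight at least $d(v)$. Hence $\mathsf{lwub}(v)\le -d(v)$. For $v\notin D_T$ this inequality is trivial. ∎

The $O(|V|^2W)$ bound of [4] on the number of longest-path computations also follows, where $W\ge1$ bounds the absolute edge weights. By $(*)$, no cycle of $H_t$ is positive. Cutting a cycle out of a route thus leaves a route of no smaller weight, so finite entries of $d_t$ are at least $-(|V|-1)W$. In Lemma 2 we may therefore replace $b$ by $\min\{b,(|V|-1)W\}$. We do not discuss the faster implementation mentioned in [4].

## 4 Complements

### 4.1 The Longest-Path Subroutine

We check that the restriction on suffixes does not disturb the usual proof of Dijkstra's algorithm. Let $d,B,D,H$ be as in the specification, with no positive reduced weight.

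Start with labels $\lambda=0$ on $B$ and $\lambda=-\infty$ elsewhere. While $D$ has an unsettled vertex, *settle* one, say $v$, that maximizes $\lambda(v)-d(v)$. Then, for each edge $(y,v)$ of $H$ with $w(y,v)+\lambda(v)\ge-b$, replace $\lambda(y)$ by $\max\{\lambda(y),\,w(y,v)+\lambda(v)\}$. At the end, return $\lambda$.

Every finite label is the weight of a route from its vertex. It remains to show, by induction on the order of settling, that $\lambda(v)\ge w(p)$ for every route $p$ from $v$ at the moment $v$ is selected.

Let $q$ be the shortest suffix of $p$ whose first vertex $y$ is still unsettled, counting $v$ as unsettled. Then $\lambda(y)\ge w(q)$. This is clear if $y\in B$. Otherwise the next vertex of $q$ was settled earlier, and by induction it offered $y$ a label of at least $w(q)\ge-b$. Consequently

$$\lambda(v)-d(v)\ \ge\ \lambda(y)-d(y)\ \ge\ w(q)-d(y)\ \ge\ w(p)-d(v).$$

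The last step holds because the reduced weights on the part of $p$ before $q$ are not positive. ∎

### 4.2 An Optimal Strategy for Min

The original proof also shows that a certain strategy of Min is optimal. Theorem 1 did not need this fact, but it follows quickly from Lemma 3.

Let the *rank* of a vertex $v$ be the largest $t\in\{1,\dots,T\}$ with $v\in D_{t-1}$. Following [4], let Min move according to $\pi_t$, where $t$ is the least rank seen so far, the current vertex included.

**Corollary 1.** *If a safe play from $v$ agrees with this strategy, then $\mathsf{lwub}(v)<\infty$ and the play has a prefix of weight at most $-\mathsf{lwub}(v)$.*

*Proof.* Let $t$ be the least rank on the play, and let $u$ be the first vertex of that rank. The tail from $u$ is a safe play in $G_{\pi_t}$ that stays in $D_{t-1}$. By Lemma 3 it starts with a route $q$ of round $t$, so $u\in D_t$. Since $u$ has rank $t$, this forces $t=T$. Then all vertices of the play have rank $T$, and the tail is the whole play. Thus $q$ is a prefix of the play, and $w(q)\le d_T(v)=-\mathsf{lwub}(v)$. ∎

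## 5 Conclusion

We proved that KASI solves the lower-weak-upper-bound problem by examining one longest-path computation at a time. Inequality $(*)$ gives termination and forces safe plays on the remaining vertices to reach the target set. Since winning is hereditary, this shows that no estimate is too large. The stopping tests show that the last estimate is large enough. The auxiliary one-player games are not needed, and the optimality of Min's strategy with memory becomes a corollary.
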